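\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bigO}{\mathcal{O}}

\title{Rational and ReLU networks approximate each other:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Boull\'e, Nakatsukasa, and Townsend on the mutual approximation of rational and ReLU neural networks. Each direction follows from one elementary recursion, and no elliptic functions, best approximations, or polynomial expansions are needed. The argument also lowers the cost of simulating a rational node to accuracy $\epsilon$ from $\bigO(\log(1/\epsilon)^3)$ ReLU nodes to the optimal $\bigO(\log(1/\epsilon))$.
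\end{abstract}

\section{Introduction}

A deep neural network alternates affine maps with a nonlinear activation function, and the activation affects how many nodes are needed to reach a given accuracy. The standard choice is $\relu(x)=\max(x,0)$. Rational functions of low degree are a smooth and trainable alternative~\cite{boulle,molina,tang}. A natural way to compare the two is to ask what it costs a network of one kind to simulate a network of the other.

Telgarsky~\cite{telgarsky} showed that ReLU networks and rational functions approximate each other to accuracy $\epsilon$ at a cost polynomial in $\log(1/\epsilon)$. The main theorem of Boull\'e, Nakatsukasa, and Townsend~\cite[Theorem~3]{boulle} gives much better bounds in one direction than in the other: $\bigO(\log\log(1/\epsilon))$ rational nodes suffice for each ReLU node, and $\bigO(\log(1/\epsilon)^3)$ ReLU nodes suffice for each rational node. Both halves of their proof rest on substantial earlier results. The first uses Zolotarev's best approximations to the sign function, together with their elliptic-function formula, an error bound, and a composition law. The second invokes Telgarsky's division network, which is assembled from networks for products, powers, truncated geometric series, and a switch between scales.

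In this work, we prove the whole theorem without quoting any of these results. For the first half, we note that adding one node of degree two at each end of an approximation to the sign function squares its error bound. For the second, we note that the recursion by which a ReLU network computes $y^2$ also computes $y^2/z$, so that division needs no construction of its own. This removes the exponent $3$ as well. Section~\ref{sec_networks} fixes the notation and describes the closest earlier work, Section~\ref{sec_results} states the results, and Section~\ref{sec_proofs} contains the complete proof of the theorem.

\section{Rational and ReLU networks} \label{sec_networks}

We work with layered feedforward networks. A node receives the vector $y$ of outputs of the preceding layer and returns $\sigma(a^\top y+b)$. In a ReLU network $\sigma=\relu$, and in a rational network $\sigma$ is a rational function that may vary from node to node. The \emph{size} is the number of nodes, the \emph{depth} is the number of layers, and the \emph{width} is the largest number of nodes in a layer.\footnote{The subnetworks that replace individual nodes below have bounded width, so counting their parameters instead of their nodes changes only the constants.} We call a network \emph{normalized} if $\|a\|_1+|b|\leq 1$ at every node and its output is a node of the last layer. As in~\cite{boulle,telgarsky}, only the network being approximated is normalized. The approximating network has arbitrary weights and may end with an affine map. In bounds on size and depth, $\log t$ stands for $\max(1,\ln t)$.

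We use the identities
\[
t=\relu(t)-\relu(-t),\qquad |t|=\relu(t)+\relu(-t).
\]
The first carries a value through a layer, so networks of different depths can be run side by side. Two nodes also suffice to \emph{clip} $t$ to an interval $[\alpha,\beta]$, that is, to form $\alpha+\relu(t-\alpha)-\relu(t-\beta)$. Clipping does not increase the distance from $t$ to any point of $[\alpha,\beta]$.

Our rational networks are a form of the scaled Newton iteration for the sign function, which is classical in numerical linear algebra; see Byers and Xu~\cite{byers} and Nakatsukasa and Freund~\cite{freund}. The closest analysis is that of Gawlik and Nakatsukasa~\cite{gawlik}, whose results on $p$th roots include doubly exponential convergence to $|x|$. They follow a nonlinear recurrence for the optimal scaling through three stages of convergence, and they treat a neighborhood of the origin by a monotonicity argument. The two inequalities in~\eqref{eq_two} below are counterparts of their Lemmas~4.2 and~4.1. We give up optimal scaling and apply the two inequalities at opposite ends of the composition, which turns the analysis into a single induction step.

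Our ReLU networks descend from Yarotsky's sawtooth approximation of $x^2$~\cite{yarotsky}, which Huybrechs~\cite{huybrechs} presents as a folding recursion with an exact remainder. Homogeneous folding constructions are known for the Euclidean norm~\cite{bental,mccane}, and the update $y\mapsto 2|y|-z$ that we use is, up to sign, the remainder update of nonrestoring division. A known alternative to Telgarsky's network is to expand an analytic function in polynomials and simulate each multiplication. This gives size $\bigO(\log(1/\epsilon)^2)$~\cite{opschoor}, and it is the route that Tang and Townsend~\cite{tang} take from rational functions to GELU networks. It requires a convergence estimate for the expansion and error control over a growing number of multiplications. In our construction, the number of arithmetic operations is independent of $\epsilon$. We are not aware of an earlier use of the homogeneous form of Yarotsky's recursion to approximate rational functions.

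\section{Theoretical results on rational and ReLU networks} \label{sec_results}

For a fixed normalized network and a tolerance $0<\epsilon<1$, we obtain approximations of the following sizes:
\begin{align*}
\text{ReLU network by a rational network:}&\quad \bigO(\log\log(1/\epsilon)),\\
\text{rational network by a ReLU network:}&\quad \bigO(\log(1/\epsilon)).
\end{align*}
We first treat a single activation function, then whole networks, and finally the constants.

\subsection{Approximation of each kind of network by the other} \label{sec_main}

Let $g(x)=2x/(1+x^2)$, the reciprocal of a Newton step for $x^2=1$. For $0<\delta<1$, this function has two effects:
\begin{equation} \label{eq_two}
g(x/\delta)\geq\delta\quad\text{for }x\in[\delta^2,1],
\qquad\qquad
g(x)\geq 1-\delta^2\quad\text{for }x\in[1-\delta,1].
\end{equation}
Take an approximation to the sign function with error $\delta$ on $[\delta,1]$. Placing $g(x/\delta)$ before it enlarges the interval to $[\delta^2,1]$, and placing $g$ after it reduces the error to $\delta^2$. Repeating this step gives the first lemma.

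\begin{lemma} \label{lem_rat}
For every $0<\epsilon<1$, some rational network $\rho:[-1,1]\to[-1,1]$ of width $2$ and depth $\bigO(\log\log(1/\epsilon))$ satisfies $|\rho-\relu|\leq\epsilon$ on $[-1,1]$. Its only activation functions are $x$, $x^2$, and $g$.
\end{lemma}

In particular, the activations have degree at most two, and so are of type at most $(3,2)$, the type used in~\cite{boulle}. The opposite direction comes from the identity
\begin{equation} \label{eq_fold}
\frac{y^2}{z}=|y|-\frac{z}{4}+\frac14\cdot\frac{(2|y|-z)^2}{z}.
\end{equation}
One ReLU layer thus reduces the computation of $y^2/z$ to another instance of the same problem, with weight $1/4$. The case $z=1$ is Yarotsky's construction, up to normalization. Allowing $z$ to be an input gives multiplication and division together.

\begin{lemma} \label{lem_relu}
Let $K\subset\mathbb{R}^m$ be compact, and let $p$ and $q$ be real polynomials with $q>0$ on $K$. For every $\epsilon>0$, some ReLU network of width $\bigO(1)$ and depth $\bigO(\log(1/\epsilon))$ is within $\epsilon$ of $p/q$ on $K$. The constants depend only on $p$, $q$, and $K$.
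\end{lemma}

The theorem follows by replacing the activations layer by layer, as in~\cite{boulle,telgarsky}.

\begin{theorem} \label{th_main}
Let $0<\epsilon<1$ and $L>0$, and consider normalized networks on $[-1,1]^d$ of depth $M$ and width at most $k$.
\begin{enumerate}
\item Suppose that $R$ is such a rational network, and that each of its activation functions maps $[-1,1]$ into itself and is $L$-Lipschitz there. Then some ReLU network $f:[-1,1]^d\to[-1,1]$ of size
\[
\bigO\big(kM\log(ML^M/\epsilon)\big)
\]
satisfies $|R-f|\leq\epsilon$ on $[-1,1]^d$.
\item Suppose that $f$ is such a ReLU network. Then some rational network $R:[-1,1]^d\to[-1,1]$, with activations of degree at most two and size
\[
\bigO\big(kM\log\log(M/\epsilon)\big),
\]
satisfies $|f-R|\leq\epsilon$ on $[-1,1]^d$.
\end{enumerate}
\end{theorem}

This is~\cite[Theorem~3]{boulle}, with $\log(ML^M/\epsilon)$ in place of its cube. The final size estimate in the proof given there implicitly assumes $L\geq1$. We also cover $L<1$, at the price of one additional argument.

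The order of growth in $1/\epsilon$ cannot be improved in either part. For part~2, this is shown in~\cite[Lemma~1]{boulle}. For part~1, take $R(x)=x^2$ and count affine pieces, as in~\cite{liang,yarotsky}. A ReLU network of size $N$ has at most $2^N$ pieces on $[-1,1]$, and an affine function has error at least $h^2/8$ against $x^2$ on an interval of length $h$. Hence $\epsilon\geq 4^{-N}/2$.

\subsection{Dependence of the constants on the activation functions} \label{sec_uniform}

The constant in part~2 of Theorem~\ref{th_main} is absolute. The constant in part~1 depends on the activation functions of $R$, both in our proof and in that of~\cite{boulle}, where it deteriorates as a pole approaches $[-1,1]$. Identity~\eqref{eq_fold} also yields a uniform statement, which is not needed for Theorem~\ref{th_main}.

\begin{proposition} \label{prop_uniform}
If all activation functions of $R$ have numerator and denominator of degree at most $D$, then the constant in part~1 of Theorem~\ref{th_main} can be chosen to depend only on $D$.
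\end{proposition}

The idea is to divide only away from the poles. Near a pole, the Lipschitz condition already determines the function to the required accuracy (see Section~\ref{sec_proof_uniform}).

\section{Conclusions}

We have derived the mutual approximation of rational and ReLU networks from the inequalities~\eqref{eq_two} and the identity~\eqref{eq_fold}. The resulting networks have sizes of optimal order in $\epsilon$ in both directions. Zolotarev functions remain the right tool when the best error for a given degree is wanted, but the size bounds do not require them. We have not addressed whether the joint dependence on $k$, $M$, and $\epsilon$ is optimal.

\appendix
\section{Supplementary Material}

\subsection{Deferred proofs of Section~\ref{sec_main}} \label{sec_proofs}

We begin with the rational approximation of ReLU.

\begin{proof}[Proof of Lemma~\ref{lem_rat}]
The function $g$ is odd and maps $[0,\infty)$ into $[0,1]$. The inequalities~\eqref{eq_two} hold because, on the respective intervals,
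\[
\frac{1}{g(x/\delta)}=\frac12\Big(\frac{x}{\delta}+\frac{\delta}{x}\Big)\leq\frac1\delta,
\qquad\qquad
1-g(x)=\frac{(1-x)^2}{1+x^2}\leq\delta^2.
\]
Let $\delta_n=2^{-2^n}$, so that $\delta_0=1/2$ and $\delta_{n+1}=\delta_n^2$, and define
\[
s_0(x)=x,\qquad s_{n+1}(x)=g\big(s_n(g(x/\delta_n))\big).
\]
Each $s_n$ is odd and maps $[0,1]$ into itself. Moreover, it maps $[\delta_n,1]$ into $[1-\delta_n,1]$. This is clear for $n=0$, and the induction step is
\[
[\delta_n^2,1]\xrightarrow{\ g(\cdot/\delta_n)\ }[\delta_n,1]\xrightarrow{\ s_n\ }[1-\delta_n,1]\xrightarrow{\ g\ }[1-\delta_n^2,1].
\]
Set $\rho(x)=x(1+s_n(x))/2$. For $|x|\leq1$ we have $|\rho(x)|\leq1$ and
\[
|\relu(x)-\rho(x)|=\tfrac12\,|x|\,\big(1-s_n(|x|)\big)\leq\delta_n,
\]
since $|x|$ and $1-s_n(|x|)$ lie in $[0,1]$ and one of them is at most $\delta_n$. A network with $2n$ layers of width two computes $s_n(x)$ while carrying $x$, and one more layer forms $\rho$ by means of $4uv=(u+v)^2-(u-v)^2$. Take $n=\lceil\log_2\log_2(2/\epsilon)\rceil$.
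\end{proof}

Next, we approximate rational functions by ReLU networks.

\begin{proof}[Proof of Lemma~\ref{lem_relu}]
Consider $\phi(y,z)=y^2/z$ on the convex cone $\Gamma=\{(y,z):|y|\leq z,\ z>0\}$, where $0\leq\phi\leq z$, $|\partial_y\phi|\leq2$, and $|\partial_z\phi|\leq1$. The map $(y,z)\mapsto(2|y|-z,z)$ sends $\Gamma$ into itself. With $y_0=y$ and $y_{i+1}=2|y_i|-z$, applying~\eqref{eq_fold} $n$ times gives
\[
\phi(y,z)=\phi_n(y,z)+4^{-n}\phi(y_n,z),
\qquad
\phi_n(y,z):=\sum_{i=0}^{n-1}4^{-i}\Big(|y_i|-\frac z4\Big).
\]
The function $\phi_n$ is a ReLU network of width six and depth $n$, whose layers hold the positive and negative parts of $y_i$, of $z$, and of the running sum. The bounds on $\phi$ and its derivatives give
\begin{equation} \label{eq_gate}
|\phi(y,z)-\phi_n(\tilde y,\tilde z)|\leq 2|y-\tilde y|+|z-\tilde z|+4^{-n}\tilde z
\qquad\text{for }(y,z),(\tilde y,\tilde z)\in\Gamma.
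\end{equation}

Let $\mathcal{A}$ be the set of continuous functions $u$ on $K$ for which there are ReLU networks $u_n$ of width $\bigO(1)$ and depth $\bigO(n)$ with $\max_K|u-u_n|=\bigO(4^{-n})$. This is a vector space containing the affine functions. We claim that
\[
u,v\in\mathcal{A},\quad v>0\text{ on }K\qquad\Longrightarrow\qquad u^2/v\in\mathcal{A}.
\]
As $K$ is compact, we may multiply $v$ by a constant and assume that $|u|<v$ on $K$. Then $(u_n,v_n)$ takes values in $\Gamma$ for all large $n$, and by~\eqref{eq_gate} the networks $\phi_n(u_n,v_n)$ prove the claim.

The case $v=1$ shows that $\mathcal{A}$ is closed under squares, hence under products, so it contains all polynomials. The case $u=1$, $v=q$ then gives $1/q\in\mathcal{A}$. Therefore $p/q\in\mathcal{A}$, which is the assertion.
\end{proof}

It remains to pass from single nodes to networks.

\begin{proof}[Proof of Theorem~\ref{th_main}]
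We replace each activation $\sigma$ by a subnetwork $\tilde\sigma:[-1,1]\to[-1,1]$. By normalization, the arguments $t$ and $\tilde t$ of a node before and after the replacement both lie in $[-1,1]$. Let $E_j$ be the largest error in the outputs of layer $j$, with $E_0=0$. In layer $j$ we have $|t-\tilde t|\leq E_{j-1}$. Thus, if every $\sigma$ is $L$-Lipschitz and $|\tilde\sigma(\tilde t)-\sigma(\tilde t)|\leq\eta_j$ throughout layer $j$, then
\begin{equation} \label{eq_layers}
E_j\leq LE_{j-1}+\eta_j,\qquad\text{and so}\qquad E_M\leq\sum_{j=1}^M L^{M-j}\eta_j.
\end{equation}
There are at most $kM$ subnetworks, so it suffices to bound the width and depth of each.

\emph{Part 2.} Here $L=1$. Use Lemma~\ref{lem_rat} with tolerance $\eta_j=\epsilon/M$.

\emph{Part 1 for $L\geq1$.} Put $\delta=\epsilon/(ML^M)$. Each activation $r$ is bounded on $[-1,1]$, so in lowest terms it can be written as $p/q$ with $q>0$ there. Use Lemma~\ref{lem_relu} with tolerance $\eta_j=\delta$, and clip to $[-1,1]$. The subnetworks have bounded width and depth $\bigO(\log(1/\delta))$, and $E_M\leq ML^M\delta=\epsilon$.

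\emph{Part 1 for arbitrary $L>0$.} By~\eqref{eq_layers}, it is enough to reach $\eta_j=\delta L^j$ at the same cost. Assign the output interval $[-1,1]$ to each input coordinate. Recursively, assign to each node the interval $I=[\alpha,\beta]$ swept out by $a^\top y+b$ as the coordinates of $y$ range over their output intervals, and the output interval $r(I)$. By induction, $I\subset[-1,1]$ and $\beta-\alpha\leq2L^{j-1}$ in layer $j$. We clip each subnetwork to $r(I)$, which ensures that $\tilde t\in I$ at every node. Hence it suffices to achieve
\begin{equation} \label{eq_local}
|\tilde r-r|\leq\delta L(\beta-\alpha)/2\qquad\text{on }[\alpha,\beta].
\end{equation}
We may assume that $\alpha<\beta$ and that $\lambda=\max_{[-1,1]}|r'|\leq L$ is positive, as otherwise a constant will do. Consider
\[
F(\alpha,\beta,s)=\frac{r(\alpha+s(\beta-\alpha))-r(\alpha)}{\lambda(\beta-\alpha)}.
\]
The factor $\beta-\alpha$ cancels, so $F$ is a rational function on $[-1,1]^2\times[0,1]$ with positive denominator $q(\alpha)\,q(\alpha+s(\beta-\alpha))$. Lemma~\ref{lem_relu} gives a network $\tilde F$ within $\delta/2$ of $F$, of bounded width and depth $\bigO(\log(1/\delta))$, with constants depending only on $r$. For the fixed endpoints $\alpha$ and $\beta$ of a node, the network $\tilde r(t)=r(\alpha)+\lambda(\beta-\alpha)\tilde F\big(\alpha,\beta,\frac{t-\alpha}{\beta-\alpha}\big)$ satisfies~\eqref{eq_local}.
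\end{proof}

\subsection{Deferred proof of Section~\ref{sec_uniform}} \label{sec_proof_uniform}

Throughout this section, implied constants depend only on $D$.

\begin{proof}[Proof of Proposition~\ref{prop_uniform}]
It suffices to achieve~\eqref{eq_local} with width $\bigO(1)$ and depth $\bigO(\log(1/\delta))$. After affine changes of the argument and the value, we may assume that $[\alpha,\beta]=[-1,1]$, $L=1$, and $r(0)=0$. Then $|r|\leq1$ and the target error is $\delta$, which we may take to be less than $1$.

Write $r=p/q$ in lowest terms, let $\zeta_i\in\mathbb{C}$ be the zeros of $q$ with multiplicity, and normalize so that
\[
q(x)=\prod_i\frac{|x-\zeta_i|}{1+|\zeta_i|}\qquad\text{for }x\in[-1,1].
\]
Then $|p|\leq q\leq1$ on $[-1,1]$, so the coefficients of $p$ and $q$ are $\bigO(1)$ by equivalence of norms. Put $\eta=(\delta/6)^D$ and $\tau=\delta\eta/22$. Apply Lemma~\ref{lem_relu} to $\sum_{i=0}^Dc_ix^i$ as a polynomial in $(c,x)$, and then fix $c$. This gives networks $\tilde p$ and $\tilde q$ within $\tau$ of $p$ and $q$, of width $\bigO(1)$ and depth $\bigO(\log(1/\tau))=\bigO(\log(1/\delta))$. With $n=\lceil\log_4(1/\tau)\rceil$, define the network
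\[
w=\frac{\phi_n(\tilde p+\eta,4\tilde q)-\phi_n(\tilde p-\eta,4\tilde q)}{\eta},
\qquad\text{and note that}\qquad
r=\frac{\phi(p+\eta,4q)-\phi(p-\eta,4q)}{\eta}.
\]

Let $T$ consist of $0$ and the points of $[-1,1]$ nearest to the $\zeta_i$. Suppose that $x\in[-1,1]$ and $\dist(x,T)\geq\delta/2$. Then $|x-\zeta_i|\geq\delta/2$ for all $i$. Since $1+|\zeta_i|\leq2+|x-\zeta_i|$, each factor of $q(x)$ is at least $\delta/6$, and so $q(x)\geq\eta$. At such a point,
\[
|p\pm\eta|\leq2q,\qquad |\tilde p\pm\eta|\leq2q+\tau\leq4\tilde q\leq5.
\]
All four pairs of arguments therefore lie in $\Gamma$, and~\eqref{eq_gate} gives $|w(x)-r(x)|\leq2(2\tau+4\tau+5\tau)/\eta=\delta$.

Finally, for every $x\in[-1,1]$, let $\tilde r(x)$ be $w(x)$ clipped to the interval
\[
\Big[\max_{t\in T}\big(r(t)-|x-t|\big),\ \min_{t\in T}\big(r(t)+|x-t|\big)\Big].
\]
Its endpoints are ReLU networks of size $\bigO(1)$, because $|T|\leq D+1$ and $\max(u,v)=u+\relu(v-u)$. The interval contains $r(x)$ by the Lipschitz condition, so clipping preserves the bound just proved. Its length is at most $2\dist(x,T)$, so $|\tilde r(x)-r(x)|\leq\delta$ also when $\dist(x,T)<\delta/2$.
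\end{proof}

\end{document}
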